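\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_{x,a}}
\newcommand{\tv}{\tilde{v}}

\begin{document}
\title{An Elementary Proof of the Gradient Theorem for\\ Inverse Risk-Sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ratliff and Mazumdar on which
gradient-based inverse risk-sensitive reinforcement learning rests: the optimal
action--value function is locally Lipschitz in the parameters of the agent's value
function, and its gradient is almost everywhere the solution of a linear fixed-point
equation. The proof consists of one inequality at an extremal state--action pair, one
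first-order expansion, and Fubini's theorem. It uses no induction along value
iteration, no subdifferentials, and neither Rademacher's theorem nor an implicit
function theorem. It also identifies the exceptional set exactly, as the set of
parameters at which two greedy policies yield different solutions.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{P}{eople} weigh gains and losses unequally, and a model fitted to their
decisions should be able to express this. One such model passes the temporal
differences of Q-learning through a nonlinear \emph{value
function}~\cite{mihatsch,shen14}. The \emph{forward} problem is to compute the optimal
action--value function $Q^\ast_\theta$ from the parameters $\theta$ of the value
function. The \emph{inverse} problem is to estimate $\theta$ from observed behavior.

Ratliff and Mazumdar~\cite{rm}, extending~\cite{mrfs}, treat the inverse problem by
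gradient descent. Their main theorem states that $Q^\ast_\theta$ is locally Lipschitz in
$\theta$ and that, for almost every $\theta$, its gradient can be computed by
iterating an affine contraction built from any greedy policy. The difficulty lies in
the maximum over actions in the Bellman equation. This maximum is not differentiable
where actions tie, and ties may occur at every $\theta$.

The proof in~\cite{rm} follows the risk-neutral argument of Neu and
Szepesv\'ari~\cite{neu}. It carries Lipschitz constants and Fr\'echet subgradients
through value iteration by two inductions, follows the greedy policies of the
iterates, passes the subgradients to the limit by a result of Penot~\cite{penot}, and
finishes with Rademacher's theorem.

We prove the theorem with none of these steps. The Lipschitz bound is read off from the
Bellman equation at a single state--action pair. For the gradient, we observe that on
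the set of parameters where a given policy is greedy, $Q^\ast_\theta$ solves a
\emph{smooth} equation, so that this policy predicts a derivative. If all greedy
policies predict the same derivative, the prediction is correct. If two of them
disagree in some coordinate, then every small move in that coordinate breaks their
tie, and this can happen only countably often along a line.

Section~\ref{sec:rsrl} sets up the model, and Section~\ref{sec:rsirl} states the theorem
together with a variant under weaker assumptions. Section~\ref{sec:examples} gives
examples that mark the limits of both. Earlier work is compared in
Section~\ref{sec:related}, and Section~\ref{sec:discussion} closes the paper. Complete
proofs are in the Appendix.

\section{Risk-Sensitive Reinforcement Learning}
\label{sec:rsrl}
The model is that of~\cite{shen14,rm}.

\subsection{Markov Decision Process}
Let $X$ be a finite set of states, $A(x)$ the finite nonempty set of actions available
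at $x$, and $Z=\{(x,a):x\in X,\ a\in A(x)\}$. Playing $a$ at $x$ produces a random next state $x'$,
a random disturbance $w$, and a reward $r=r(x,a,w)$ with $|r|\le M$. We write $\E$ for
the expectation over $(x',w)$ given $(x,a)$. The discount factor $\gamma\in(0,1)$ is
fixed. A \emph{policy} $\pi$ selects an action $\pi(x)\in A(x)$ at each state, so there
are finitely many policies; randomization is covered by Remark~\ref{rem:random}. For a
vector or an array, $\|\cdot\|_\infty$ is the largest absolute value of an entry.

\subsection{Value Functions}
The agent has a value function $v(y,\theta)$ and an acceptance level $v_0$, and we put
$\tv=v-v_0$. The parameter ranges over a Borel set $\Theta\subset\R^d$.\footnote{The
reader may take $\Theta$ open. In general, $C^1$ means $C^1$ on $\R\times U$ for an open
set $U\supset\Theta$, and neighborhoods, limits and derivatives of $Q^\ast_\theta$ are
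relative to $\Theta$.} The derivatives in $y$ and in $\theta$ are denoted by $D_1$ and
$D_2$.

\begin{ass}
\label{ass:basic}
The function $v$ belongs to $C^1(\R\times\Theta,\R)$. For every $\theta$, the function
$\tv(\cdot,\theta)$ is strictly increasing and has a zero $\bar y(\theta)$.
\end{ass}

\subsection{Risk-Sensitive Bellman Equation}
The optimal action--value function $Q^\ast_\theta\in\R^Z$ is characterized by
\begin{equation}
  \E\big[\tv(y(\theta),\theta)\big]=0\qquad\text{for all }(x,a)\in Z,
  \label{eq:bellman}
\end{equation}
where the bounded random variable
\[
  y(\theta)=r+\gamma\max_{a'\in A(x')}Q^\ast_\theta(x',a')-Q^\ast_\theta(x,a)
\]
is the \emph{temporal difference} at $(x,a)$.

\begin{prop}[\cite{shen13,shen14}]
\label{prop:exist}
Under Assumption~\ref{ass:basic}, equation~\eqref{eq:bellman} has exactly one solution
for each $\theta$.
\end{prop}

For completeness, Appendix~\ref{app:exist} recalls the standard proof. We call $\pi$
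\emph{greedy at $\theta$} if $\pi(x)$ maximizes $Q^\ast_\theta(x,\cdot)$ for every $x$.

\section{Inverse Risk-Sensitive Reinforcement Learning}
\label{sec:rsirl}

\subsection{Optimization Problem}
In~\cite{rm}, the agent is modeled as playing $a$ at $x$ with probability proportional to
$\exp(\beta Q^\ast_\theta(x,a))$, and $\theta$ is chosen to minimize a loss such as the
negative log-likelihood of the demonstrations. This loss is a smooth function of
$Q^\ast_\theta$. By the chain rule, a gradient method therefore needs only
$D_\theta Q^\ast_\theta$.

\subsection{Gradient of the Action--Value Function}
The main theorem asks for a lower bound on the slope of the value function.

\begin{ass}
\label{ass:slope}
There is an $\varepsilon>0$ with $D_1v\ge\varepsilon$ on $\R\times\Theta$.
\end{ass}

For $\alpha>0$ and $\pi$ greedy at $\theta$, define an affine map on functions
$\phi:Z\to\R^d$, which we regard as $|Z|\times d$ matrices, by
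\[
  (S^\pi_\theta\phi)(x,a)=\phi(x,a)+\alpha\,\E\Big[D_2\tv(y(\theta),\theta)
  +D_1\tv(y(\theta),\theta)\big(\gamma\phi(x',\pi(x'))-\phi(x,a)\big)\Big].
\]
Let $m_\theta(x,a)=\E[D_1\tv(y(\theta),\theta)]$ denote the mean slope.

\begin{thm}[{Gradient Theorem; first theorem of~\cite[Sec.~III-B]{rm}}]
\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:slope} hold.
\begin{enumerate}
\item[(a)] The map $\theta\mapsto Q^\ast_\theta$ is locally Lipschitz. If $v(y,\cdot)$ is
$L_\Theta$--Lipschitz on $\Theta$ for every $y$ that occurs as a temporal difference,
then
\begin{equation}
  \|Q^\ast_{\theta'}-Q^\ast_\theta\|_\infty\le
  \frac{L_\Theta}{\varepsilon(1-\gamma)}\|\theta'-\theta\|
  \qquad\text{for all }\theta,\theta'\in\Theta.
  \label{eq:lip}
\end{equation}
\item[(b)] Each $S^\pi_\theta$ has a unique fixed point $\phi^\pi_\theta$, and it is a
contraction with constant $1-\alpha(1-\gamma)\varepsilon$ whenever $\alpha m_\theta\le1$.
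The set
\[
  N=\{\theta\in\Theta:\ \phi^\pi_\theta\ne\phi^\sigma_\theta
  \text{ for some $\pi,\sigma$ greedy at }\theta\}
\]
has Lebesgue measure zero. At each $\theta\notin N$, the map $Q^\ast_\theta$ is
differentiable and $D_\theta Q^\ast_\theta=\phi^\pi_\theta$ for every greedy $\pi$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. Part (a) compares two Bellman equations at the
pair where their solutions are farthest apart. Part (b) expands $Q^\ast_\theta$ to first
order on the set where a fixed policy is greedy. That one expansion gives both the
derivative off $N$ and the measure of $N$.

Theorem~\ref{thm:main} contains the full statement of~\cite{rm}. Our two assumptions are
among those made there, and the constants in (a) and (b) are the ones obtained there.
The step size in~\cite{rm} is at most the reciprocal of a Lipschitz constant of $v$ in
$y$, so it satisfies $\alpha m_\theta\le1$. The description of $N$ is an addition. No
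smaller exceptional set is possible, since a gradient cannot equal two different
fixed points.

\begin{remark}
\label{rem:random}
For a randomized greedy policy, $\phi(x',\pi(x'))$ is replaced by an average over greedy
actions. The resulting map is a convex combination of the maps $S^\pi_\theta$. It
therefore obeys the same contraction bound and, off $N$, has the same fixed point.
\end{remark}

Ratliff and Mazumdar also consider value functions whose slope is not bounded away
from zero. The argument adapts to these, because only the mean slope matters. Put
\[
  \Theta_+=\{\theta\in\Theta:\ m_\theta(x,a)>0\text{ for all }(x,a)\in Z\}.
\]
For $K>0$, put $I_K=[-M-K,M+K]$ and $\varepsilon_K(\theta)=\min_{y\in I_K}D_1v(y,\theta)$.

\begin{thm}
\label{thm:local}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item[(a)] The set $\Theta_+$ is open in $\Theta$. On it, $Q^\ast_\theta$ is locally
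Lipschitz and Theorem~\ref{thm:main}.b holds with $\min_Z m_\theta$ in place of
$\varepsilon$.
\item[(b)] If $\|Q^\ast_\theta\|_\infty\le K$ and $\varepsilon_K(\theta)>0$, then
$\theta\in\Theta_+$. Both hypotheses follow from
\begin{equation}
  \max\{|\tv(M,\theta)|,|\tv(-M,\theta)|\}<(1-\gamma)K\varepsilon_K(\theta).
  \label{eq:ball}
\end{equation}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:local}. Condition~\eqref{eq:ball} is the one imposed in
the second theorem of~\cite[Sec.~III-B]{rm}, so we recover the local Lipschitz property
and the gradient formula under that condition. Read literally, that theorem also
asserts the Lipschitz property with no condition on the slope, and the bound
$\|D_\theta Q^\ast_\theta\|_\infty\le K$. We do not claim these two assertions;
Example~\ref{ex:false} shows that they can fail.

\section{Examples}
\label{sec:examples}
Throughout this section $v_0=0$. The first two examples show the two kinds of tie that
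the proof has to distinguish.

\begin{example}[A tie that breaks]
Take one state and two actions. Action $a$ pays $0$, and action $b$ pays $\pm\rho$ with
equal probabilities, where $\cos\rho=0$. Let $v(y,\theta)=y+\theta(1-\cos y)$ for
$|\theta|<1/2$. Substitution in~\eqref{eq:bellman} verifies that
\[
  Q^\ast_\theta(a)=\frac{\gamma\max\{\theta,0\}}{1-\gamma},\qquad
  Q^\ast_\theta(b)=Q^\ast_\theta(a)+\theta .
\]
The actions tie only at $\theta=0$, where $Q^\ast_\theta$ has a kink. Here $N=\{0\}$.
\end{example}

\begin{example}[A tie that persists]
\label{ex:tie}
Let $v(y,\theta)=y+\theta$. At a state $x_0$, action $a$ pays $0$ and leads to an absorbing
state that pays $1$ per step. Action $b$ pays $\gamma/(1-\gamma)$ and leads to an
absorbing state that pays nothing. Then
$Q^\ast_\theta(x_0,a)=Q^\ast_\theta(x_0,b)=(\gamma+\theta)/(1-\gamma)$ for all $\theta$. The
parameters with ties thus cannot be discarded as a null set, although here
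$N=\emptyset$.

Value iteration from $Q_0=0$ with $\alpha=1$ gives
$Q_n(x_0,b)-Q_n(x_0,a)=\gamma^n/(1-\gamma)>0$ for all $n\ge1$. Hence the greedy policy that
plays $a$ is greedy for none of these iterates.
\end{example}

\begin{example}[Limits of Theorem~\ref{thm:local}]
\label{ex:false}
Take one state, one action and $r=0$, so that~\eqref{eq:bellman} reads
$v(-(1-\gamma)Q^\ast_\theta,\theta)=0$. The function $v=y-\sin y+\theta$ is Lipschitz and
satisfies Assumption~\ref{ass:basic}. Yet $(1-\gamma)Q^\ast_\theta\sim(6\theta)^{1/3}$ as
$\theta\to0$, so $Q^\ast_\theta$ is not locally Lipschitz. Next, $v=y+\sin(c\theta)$
satisfies~\eqref{eq:ball} with $K=(M+2)/(1-\gamma)$ for every $c$. The derivative of
$Q^\ast_\theta$ at $0$ is $c/(1-\gamma)$, which exceeds $K$ for large $c$.
\end{example}

\section{Related Work}
\label{sec:related}
The theorem, the map $S^\pi_\theta$ and its contraction estimate are due to Ratliff and
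Mazumdar~\cite{rm} (see also~\cite{mrfs}), and the risk-neutral prototype
is~\cite[Prop.~4]{neu}. The proofs in~\cite{rm,neu} use the claim that a policy greedy for
$Q^\ast_\theta$ is greedy for all late iterates of value iteration.
Example~\ref{ex:tie} shows that this claim can fail at ties. The present proof has no
such step.

Differentiating a Bellman equation directly is routine when the equation is smooth.
This is the case when the maximum is softened, as in~\cite{herman}, or when the greedy
action is unique, as in~\cite{zhang}. For nonsmooth equations, Bolte, Le, Pauwels and
Silveti-Falls~\cite{bolte} obtain almost-everywhere formulas for implicit derivatives
from the calculus of conservative Jacobians. Their theory is far more general than
what is needed here, and it builds on Clarke Jacobians and Rademacher's theorem. Given
part (a), one could also combine Rademacher's theorem with an envelope argument in the
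style of~\cite{milgrom}. Our proof replaces Rademacher's theorem by a count of isolated
points, and in doing so finds the exceptional set.

The individual devices that we use are classical. Evaluation at an extremal index is
the discrete maximum principle. Dividing a parameter set according to the optimal
policy is familiar from the study of the discount factor~\cite{blackwell,feinberg}, and
maps assembled from finitely many smooth pieces are treated in~\cite{scholtes}. Our last
step adapts the textbook argument that two differentiable functions have equal
derivatives almost everywhere on the set where they coincide. The contribution of this
paper is to show that these devices alone prove the full theorem.

\section{Discussion}
\label{sec:discussion}
The gradient theorem rests on two features of the model. Discounting and a positive
slope give the Lipschitz bound and an invertible linearization, while the finiteness of
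the set of policies takes care of ties. The proof also supplies a test that can be
applied at a given iterate $\theta$ of a gradient method: if the fixed point computed
with one greedy policy is fixed by the maps of the others, then it is the true gradient.
As in~\cite{rm}, the value function is assumed to be $C^1$, so value functions with a
corner at the reference point lie outside the statements proved here.

\appendix
\subsection{Proof of Proposition~\ref{prop:exist}}
\label{app:exist}
\begin{IEEEproof}
For $Q\in\R^Z$, the function $z\mapsto\E[\tv(r+\gamma\max_{a'}Q(x',a')-z,\theta)]$ is
continuous and strictly decreasing. It takes both signs, because $r$ is bounded and
$\tv$ changes sign at $\bar y(\theta)$. Call its zero $(BQ)(x,a)$. Replacing $Q$ by $Q'$
moves the argument of $\tv$ by at most $\gamma\|Q-Q'\|_\infty$, and so, by monotonicity,
moves the zero by at most that amount. Thus $B$ is a contraction, and~\eqref{eq:bellman}
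is the equation $BQ=Q$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}.a]
Let $\delta=\|Q^\ast_\theta-Q^\ast_{\theta'}\|_\infty$, and choose $(x,a)$ and $s=\pm1$ with
$s(Q^\ast_\theta-Q^\ast_{\theta'})(x,a)=\delta$. The maxima in $y(\theta)$ and $y(\theta')$
differ by at most $\delta$. At this pair we therefore have, for every outcome $(x',w)$,
\begin{equation}
  s\big(y(\theta')-y(\theta)\big)\ge(1-\gamma)\delta .
  \label{eq:extremal}
\end{equation}
Using Assumption~\ref{ass:slope}, and then~\eqref{eq:bellman} at both $\theta'$ and $\theta$,
we get
\begin{align}
  \varepsilon(1-\gamma)\delta
  &\le s\,\E\big[\tv(y(\theta'),\theta')-\tv(y(\theta),\theta')\big]\notag\\
  &= s\,\E\big[\tv(y(\theta),\theta)-\tv(y(\theta),\theta')\big].
  \label{eq:key}
\end{align}
This gives~\eqref{eq:lip}. In the absence of a uniform $L_\Theta$, letting
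$\theta'\to\theta$ in~\eqref{eq:key} shows that $Q^\ast_\theta$ is continuous. Near any
parameter, the temporal differences then stay in a bounded interval. Since $v$ is $C^1$,
a constant $L_\Theta$ exists locally, and~\eqref{eq:lip} holds locally.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}.b]
Let $\Theta_\pi$ be the set of parameters at which $\pi$ is greedy. These finitely many
sets cover $\Theta$, and by (a) they are closed in $\Theta$. Since $r$ is bounded, the map
\[
  F^\pi(Q,\theta)(x,a)=\E\big[\tv\big(r+\gamma Q(x',\pi(x'))-Q(x,a),\theta\big)\big]
\]
is $C^1$, and $F^\pi(Q^\ast_\theta,\theta)=0$ for $\theta\in\Theta_\pi$.

\emph{The fixed point.} For $\theta\in\Theta_\pi$, let $J$ and $H$ be the derivatives of
$F^\pi$ in $Q$ and in $\theta$ at $(Q^\ast_\theta,\theta)$. Then
$S^\pi_\theta\phi=(I+\alpha J)\phi+\alpha H$. If $\alpha m_\theta\le1$, row $(x,a)$ of
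$I+\alpha J$ has nonnegative entries with sum
\[
  1-\alpha(1-\gamma)m_\theta(x,a)\le1-\alpha(1-\gamma)\varepsilon<1 .
\]
This is the contraction bound, and it shows that $J$ has trivial kernel. For every
$\alpha>0$, the unique fixed point is thus $\phi^\pi_\theta=-J^{-1}H$, which is continuous
on $\Theta_\pi$.

\emph{The derivative.} Fix $\theta\in\Theta_\pi$. For $\theta+h\in\Theta_\pi$, the first-order
expansion of $F^\pi$ gives $0=J(Q^\ast_{\theta+h}-Q^\ast_\theta)+Hh+o(\|h\|)$, because
$Q^\ast_{\theta+h}-Q^\ast_\theta=O(\|h\|)$ by (a). Hence
\begin{equation}
  Q^\ast_{\theta+h}=Q^\ast_\theta+\phi^\pi_\theta h+o(\|h\|)
  \qquad\text{as $h\to0$ with }\theta+h\in\Theta_\pi .
  \label{eq:expand}
\end{equation}
The sets $\Theta_\pi$ that contain $\theta$ cover a neighborhood of $\theta$, as the union
of the others is closed. If $\theta\notin N$, their expansions~\eqref{eq:expand} all have the
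same linear term. So $Q^\ast_\theta$ is differentiable at $\theta$, with derivative
$\phi^\pi_\theta$ for every greedy $\pi$.

\emph{The exceptional set.} With $e_1,\dots,e_d$ the coordinate vectors, $N$ is the union
of the finitely many Borel sets
\[
  N_{\pi,\sigma,k}=\{\theta\in\Theta_\pi\cap\Theta_\sigma:\
  \phi^\pi_\theta e_k\ne\phi^\sigma_\theta e_k\}.
\]
Suppose that such a set contained $\theta$ and points $\theta+t_ne_k$ with $0\ne t_n\to0$.
By~\eqref{eq:expand}, the quotients $(Q^\ast_{\theta+t_ne_k}-Q^\ast_\theta)/t_n$ would
converge both to $\phi^\pi_\theta e_k$ and to $\phi^\sigma_\theta e_k$, which is impossible.
So $N_{\pi,\sigma,k}$ meets each line parallel to $e_k$ in isolated points, of which there
are at most countably many. By Fubini's theorem it has measure zero.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}.a]
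Take $\delta$, $(x,a)$ and $s$ as in~\eqref{eq:extremal}, which did not use
Assumption~\ref{ass:slope}. Monotonicity and~\eqref{eq:bellman} at $\theta'$ give
\begin{equation}
  s\,\E\big[\tv(y(\theta)+st,\theta')\big]\le0\qquad\text{for }0\le t\le(1-\gamma)\delta .
  \label{eq:shift}
\end{equation}
Fix $\theta$ and $t>0$. For each of the finitely many triples $(x,a,s)$, the expression on
the left is positive at $\theta'=\theta$, and so also for $\theta'$ near $\theta$. For such
$\theta'$ we must have $(1-\gamma)\delta<t$. Thus $Q^\ast_\theta$ is continuous.

It follows that $\E[D_1\tv(y(\theta)+u,\theta')]$ is continuous in $(u,\theta,\theta')$. If
$\theta_0\in\Theta_+$, it is at least some $\varepsilon_0>0$ near $(0,\theta_0,\theta_0)$, for
all $(x,a)$. In particular, $\Theta_+$ is open. For $\theta,\theta'$ near $\theta_0$, the
number $t=(1-\gamma)\delta$ is small. Integrating in $u$ and then
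using~\eqref{eq:shift} and~\eqref{eq:bellman}, we get
\begin{align*}
  \varepsilon_0(1-\gamma)\delta
  &\le s\,\E\big[\tv(y(\theta)+st,\theta')-\tv(y(\theta),\theta')\big]\\
  &\le s\,\E\big[\tv(y(\theta),\theta)-\tv(y(\theta),\theta')\big].
\end{align*}
This is~\eqref{eq:key} with $\varepsilon_0$, so $Q^\ast_\theta$ is locally Lipschitz on
$\Theta_+$. The proof of Theorem~\ref{thm:main}.b needs only this fact and $m_\theta>0$, so
it applies on $\Theta_+$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}.b]
Let $q_+$ and $q_-$ be the largest and smallest entries of $Q^\ast_\theta$. At pairs
attaining them we have, respectively,
\begin{equation}
  y(\theta)\le M-(1-\gamma)q_+\qquad\text{and}\qquad y(\theta)\ge-M-(1-\gamma)q_- .
  \label{eq:range}
\end{equation}
Suppose that $\|Q^\ast_\theta\|_\infty\le K$ and $\varepsilon_K(\theta)>0$.
Then~\eqref{eq:bellman} and~\eqref{eq:range} force $\bar y(\theta)\in I_K$. At any fixed pair
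$(x,a)$, two values of $y(\theta)$ differ by at most $2M+2\gamma K$, which is less than the
length of $I_K$. If $y(\theta)$ avoided $I_K$ almost surely, it would therefore lie almost
surely on one side of $I_K$, and hence strictly on one side of $\bar y(\theta)$. This
contradicts~\eqref{eq:bellman}. So $y(\theta)\in I_K$ with positive probability, and since
$D_1v\ge0$ everywhere, $m_\theta(x,a)>0$.

Finally, assume~\eqref{eq:ball}, which plainly gives $\varepsilon_K(\theta)>0$. If $q_+\ge K$,
then at a pair attaining $q_+$,
\[
  \tv(y(\theta),\theta)\le\tv\big(M-(1-\gamma)K,\theta\big)
  \le\tv(M,\theta)-(1-\gamma)K\varepsilon_K(\theta)<0 .
\]
Likewise, if $q_-\le-K$, then
$\tv(y(\theta),\theta)\ge\tv(-M,\theta)+(1-\gamma)K\varepsilon_K(\theta)>0$ at a pair
attaining $q_-$. Both contradict~\eqref{eq:bellman}, so $\|Q^\ast_\theta\|_\infty<K$.
\end{IEEEproof}

\begin{thebibliography}{99}

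\bibitem{mihatsch}
O.~Mihatsch and R.~Neuneier, ``Risk-sensitive reinforcement learning,''
\emph{Machine Learning}, vol.~49, pp.~267--290, 2002.

\bibitem{shen14}
Y.~Shen, M.~J. Tobia, T.~Sommer, and K.~Obermayer, ``Risk-sensitive reinforcement
learning,'' \emph{Neural Computation}, vol.~26, pp.~1298--1328, 2014.

\bibitem{rm}
L.~J. Ratliff and E.~Mazumdar, ``Inverse risk-sensitive reinforcement learning,''
arXiv:1703.09842, 2017. Journal version: \emph{IEEE Trans.~Autom.~Control}, 2020.
References in the text are to the arXiv version.

\bibitem{mrfs}
E.~Mazumdar, L.~J. Ratliff, T.~Fiez, and S.~S. Sastry, ``Gradient-based inverse
risk-sensitive reinforcement learning,'' in \emph{Proc.~56th IEEE Conf.~Decision and
Control}, 2017.

\bibitem{neu}
G.~Neu and C.~Szepesv\'ari, ``Apprenticeship learning using inverse reinforcement
learning and gradient methods,'' in \emph{Proc.~23rd Conf.~Uncertainty in Artificial
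Intelligence}, 2007, pp.~295--302.

\bibitem{penot}
J.-P. Penot, ``On the interchange of subdifferentiation and epi-convergence,''
\emph{J.~Mathematical Analysis and Applications}, vol.~196, pp.~676--698, 1995.

\bibitem{shen13}
Y.~Shen, W.~Stannat, and K.~Obermayer, ``Risk-sensitive Markov control processes,''
\emph{SIAM J.~Control and Optimization}, vol.~51, pp.~3652--3672, 2013.

\bibitem{herman}
M.~Herman, T.~Gindele, J.~Wagner, F.~Schmitt, and W.~Burgard, ``Inverse reinforcement
learning with simultaneous estimation of rewards and dynamics,'' arXiv:1604.03912, 2016.

\bibitem{zhang}
Z.~Zhang, M.~Imani, and T.~Lan, ``Geometry of drifting MDPs with path-integral stability
certificates,'' arXiv:2601.21991, 2026.

\bibitem{bolte}
J.~Bolte, T.~Le, E.~Pauwels, and A.~Silveti-Falls, ``Nonsmooth implicit differentiation
for machine learning and optimization,'' arXiv:2106.04350, 2021.

\bibitem{milgrom}
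P.~Milgrom and I.~Segal, ``Envelope theorems for arbitrary choice sets,''
\emph{Econometrica}, vol.~70, pp.~583--601, 2002.

\bibitem{blackwell}
D.~Blackwell, ``Discrete dynamic programming,'' \emph{Annals of Mathematical
Statistics}, vol.~33, pp.~719--726, 1962.

\bibitem{feinberg}
E.~A. Feinberg and G.~He, ``Differential properties of objective and value functions for
discounted Markov decision processes with finite state and action sets,''
arXiv:2610.39326, 2026.

\bibitem{scholtes}
S.~Scholtes, \emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.

\end{thebibliography}
\end{document}
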